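# OPTIMAL CONDITIONING OF DISPLACEMENT OPERATORS FOR TRUMMER-LIKE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be an $n\times n$ diagonal matrix with distinct real entries, called nodes. The operator $\nabla X=DX-XD$, which describes the iterates of fast solvers for a Riccati equation of transport theory, is singular. We ask how well conditioned, in the Frobenius norm, a substitute for it can be. We admit every injective linear map $\mathcal L$ into matrices of size at most $2n\times 2n$ such that $\operatorname{rank}\mathcal L(X)\le p\operatorname{rank}\nabla X+k$, where $p\le k$. The least condition number is determined by a covering problem in the upper half-plane, up to absolute constant factors in its value and in $p$ and $k$. For every $D$ it is at least a constant times $n/(pk)$, and it is at most $30$ when $pk\ge160n$. Thus rank of order $\sqrt n$ is necessary and sufficient for bounded conditioning. If the nodes are well spread after a Möbius transformation, an explicit invertible operator attains the order $\max\{1,n/(pk)\}$; this case includes Toeplitz-like matrices. The lower bound extends to any single operator that compresses all the doubling iterates of the diagonal plus rank-one equations with a given diagonal.

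**Key words.** Displacement operator, Trummer-like matrix, Cauchy matrix, condition number, algebraic Riccati equation, doubling algorithm.

**AMS subject classifications.** 15A12, 15A24, 15B05, 65F35

## 1. Introduction

A discretized model of neutron transport [14] leads to the Riccati equation $XCX-XE-AX+B=0$ with $n\times n$ coefficients of the form

$$A=\Delta-\widetilde e q^T,\quad B=\widetilde e e^T,\quad C=\widetilde q q^T,\quad E=D-\widetilde q e^T. \tag{1.1}$$

Here $e,q,\widetilde e,\widetilde q$ are positive vectors, and $D=\operatorname{diag}(d_i)$ and $\Delta=\operatorname{diag}(\delta_i)$ have positive diagonals. In the physical model

$$d_i=\frac1{c\,\omega_i(1-\alpha)},\qquad 1>\omega_1>\dots>\omega_n>0, \tag{1.2}$$

where the $\omega_i$ are quadrature nodes, $0<c\le1$ and $0\le\alpha<1$.

Bini, Meini and Poloni [4] showed that cyclic reduction and the structured doubling algorithm (SDA) generate *Trummer-like* matrices on this problem. For instance, the SDA iterates $E_\nu$ satisfy $\operatorname{rank}\nabla E_\nu\le2$, where

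$$\nabla X=DX-XD .$$

This gives algorithms costing $O(n^2)$ operations per step. They lose accuracy near the critical case, and [4] attributes the loss to the singularity of $\nabla$. In [4, Section 6], $\nabla$ is therefore replaced with the nonsingular operator $X\mapsto DX-X(D+uu^T)$, which increases the rank by at most one. No real gain was observed, and the search for other operators was proposed.

This raises a prior question: *how well conditioned can a replacement for $\nabla$ be, and what does good conditioning cost in rank?*

Earlier work deals with given operators. Pan and Wang [16] invert the classical Sylvester and Stein operators and estimate the norms of the inverses. Rounding errors in elimination on generators are studied in [5, 11]. Kailath and Olshevsky [15] and Poloni [17] keep the singular operator and store the missing entries separately. The bounds in [3, 9] concern the conditioning of the structured matrix itself. We know of no lower bound that covers all linear operators.

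We say that a linear map $\mathcal L:\mathbb C^{n\times n}\to\mathbb C^{m\times m'}$ is *admissible* if it is injective and $m,m'\le2n$. This leaves room for separately stored entries, and it excludes reshaping $X$ into one long column. The map has *type* $(p,k)$, for positive integers $p,k$, if

$$\operatorname{rank}\mathcal L(X)\le p\operatorname{rank}\nabla X+k\qquad\text{for all }X.$$

The operator of [4] has type $(1,1)$. Let $\kappa(\mathcal L)$ be the ratio of the extreme singular values of $\mathcal L$ with respect to the Frobenius norm. Let $\kappa_*(p,k)$ be the infimum of $\kappa(\mathcal L)$ over the admissible maps of type $(p,k)$.

We define a geometric quantity $\Lambda(p,k)$, depending only on the nodes, and prove for arbitrary distinct real nodes that

$$\kappa_*(p,k)\ge\tfrac1{170}\Lambda(57p,52k)\quad(p\le k),\qquad\qquad \kappa_*(64p,k)\le39\,\Lambda(p,k). \tag{1.3}$$

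The quantity $\Lambda$ depends strongly on the nodes, but the threshold at which it becomes bounded does not. For $p\le k$ we always have $\kappa_*(p,k)\ge c_0n/(pk)$ with an absolute constant $c_0>0$, and $\kappa_*(p,k)\le30$ if $pk\ge160n$. Hence no admissible operator of bounded type stays well conditioned as $n$ grows, while rank $O(\sqrt n)$ always suffices. By comparison, Sylvester operators with Hermitian coefficients need rank of order $n$.

For the nodes (1.2) of a uniform composite Gauss rule, and for Toeplitz-like matrices, the optimum for $p\le k$ has order $\max\{1,n/(pk)\}$. It is attained by an invertible map of $\mathbb C^{n\times n}$. For those transport nodes and type $(1,1)$ this order is $n$, whereas the operator of [4] has condition number of order at least $n^2$.

Section 2 collects the tools. The lower bound is proved in Section 3, and the operators are constructed in Sections 4 and 5. Section 6 transfers the lower bound to the SDA iterates. Examples and conclusions close the paper.

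## 2. Preliminary tools

Throughout, $d_1<\dots<d_n$ are real. We write $\mathbf 1_S$ for the indicator vector of an index set $S$, $\mathbf 1_i$ for the $i$th coordinate vector, and $J_{ij}=\mathbf 1_i\mathbf 1_j^T$.

**2.1. The covering problem.** For $\operatorname{Im}z>0$ and real $s,t$, let

$$\sigma_z(s,t)=\frac{|s-t|\operatorname{Im}z}{|s-z|\,|t-z|}\le1 .$$

This is the sine of the angle under which the segment $[s,t]$ is seen from $z$.

We define $\Lambda(p,k)$ as the infimum of the numbers $K\ge1$ with the following property: there is a set $Z$ of at most $p$ points of the upper half-plane such that

$$\max_{z\in Z}\sigma_z(d_i,d_j)\ge1/K\quad\text{for all but at most $kn$ of the $n^2$ ordered pairs }(i,j). \tag{2.1}$$

In hyperbolic terms, $p$ discs of radius about $\log K$ must meet the geodesics joining the nodes, with $kn$ exceptions.

**2.2. Separated pairs.** A *pair* is a set $P=\{x,y\}$ of two real numbers, and its length is $\ell(P)=|x-y|$. For a second pair $P'=\{x',y'\}$ put

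$$\chi(P,P')=\frac{|x-y|\,|x'-y'|}{\min\{|x-x'||y-y'|,\ |x-y'||y-x'|\}},$$

with $\chi=\infty$ if the pairs share a point. Being a cross-ratio, $\chi$ is invariant under real Möbius maps. A family of pairs is *$K$-separated* if $\chi\le K^{-2}$ for any two of its members.

**LEMMA 2.1.** *Let $K\ge10$, $P=\{x,y\}$ and $z=x+\mathrm iK\ell(P)$. If $P'=\{x',y'\}$ satisfies $\ell(P')\ge\ell(P)$ and $\chi(P,P')>K^{-2}$, then $\sigma_z(x',y')\ge1/(5K)$.*

*Proof.* Scale so that $\ell(P)=1\le\ell=\ell(P')$. After possibly exchanging $x'$ and $y'$, the numbers $a=|x'-x|$ and $b=|y'-y|$ satisfy $ab<K^2\ell$. Also $|a-b|\le\ell+1\le2\ell$. Hence $\min\{a,b\}\le K\ell$ and $a+b\le2(K+1)\ell$, so

$$|x'-z|\,|y'-z|\le(a+K+1)(b+K+1)\le4(K+1)^2\ell\le5K^2\ell .$$

The numerator of $\sigma_z(x',y')$ is $K\ell$. □

**LEMMA 2.2.** *If $P_1,\dots,P_N$ are $K$-separated and $K\ge10$, then*

$$\sum_a\sum_{b\ne a}\chi(P_a,P_b)\le288N/K^2 .$$

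*Proof.* By symmetry it suffices to fix $a$ and to bound by $144/K^2$ the sum over those $b\neq a$ with $\ell(P_b)\ge\ell(P_a)$. After an affine change of variable, $P_a=\{0,1\}$. Let $\xi_b,\xi_b'$ be the reciprocals of the points of $P_b$, with $|\xi_b|\le|\xi_b'|$, and put $\lambda_b=|\xi_b-\xi_b'|$. Then

$$\lambda_b=\ell(P_b)|\xi_b\xi'_b|\ge\xi_b^2,\qquad \chi(P_a,P_b)=\frac{\lambda_b}{\min\{|1-\xi_b|,|1-\xi_b'|\}} .$$

Separation gives $\lambda_b\le K^{-2}(1+\sqrt{\lambda_b})$, whence $\lambda_b\le4/K^2$. Therefore $|\xi_b|,|\xi_b'|\le1/2$ and $\chi(P_a,P_b)\le2\lambda_b$.

Fix $j\ge0$, put $\lambda=4^{1-j}K^{-2}$, and consider the indices with $\lambda/4<\lambda_b\le\lambda$. Two such indices $b,b'$ satisfy

$$|\xi_b-\xi_{b'}|\,|\xi'_b-\xi'_{b'}|>K^2\lambda^2/16,\qquad |\xi'_b-\xi'_{b'}|\le|\xi_b-\xi_{b'}|+2\lambda .$$

This forces $|\xi_b-\xi_{b'}|>K\lambda/8$. Since $|\xi_b|\le\sqrt\lambda$, there are at most $1+16/(K\sqrt\lambda)\le9\cdot2^j$ such indices. They contribute at most $72\cdot2^{-j}/K^2$, and we sum over $j$. □

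**2.3. Orthogonal Cauchy matrices.** A Cauchy matrix with interlacing nodes can be scaled to an orthogonal matrix. This fact is classical [6], and it also underlies the construction in [4, Section 6]. We use it to scale a family of separated pairs, however they are nested.

**LEMMA 2.3.** *Let $P_1,\dots,P_N$ be $K$-separated with $K>1$. There are a labelling $P_a=\{x_a,y_a\}$ and positive numbers $u_a,v_a$ such that the matrix $U_{ab}=u_av_b/(x_a-y_b)$ is orthogonal and*

$$1-U_{aa}^2\le\sum_{b\ne a}\chi(P_a,P_b).$$

*Proof.* The $2N$ points are distinct. No two pairs cross, since $x<x'<y<y'$ would give $\chi>1$. So an even number of points lies between the two points of each pair. In the increasing list of all points, each pair therefore has one point $x_a$ in an odd position and one point $y_a$ in an even position.

The $x$'s and $y$'s now interlace, so all residues of $f(t)=\prod_b(t-y_b)/(t-x_b)$ are negative. Thus $f(t)=1+\sum_au_a^2/(x_a-t)$ with $u_a>0$. The identity

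$$\frac{f(s)-f(t)}{s-t}=\sum_a\frac{u_a^2}{(x_a-s)(x_a-t)}$$

shows that $U$ is orthogonal when $v_b=f'(y_b)^{-1/2}$. Computing $u_a^2$ and $f'(y_a)$ from the product, we get

$$U_{aa}^2=\prod_{b\ne a}\left|\frac{(x_a-y_b)(y_a-x_b)}{(x_a-x_b)(y_a-y_b)}\right|=\prod_{b\ne a}\left|1-\frac{(x_a-y_a)(x_b-y_b)}{(x_a-x_b)(y_a-y_b)}\right|\ge\prod_{b\ne a}\bigl(1-\chi(P_a,P_b)\bigr).$$

The last product is at least $1-\sum_{b\ne a}\chi(P_a,P_b)$. □

**2.4. The doubling algorithm.** Let $\gamma$ be at least as large as every diagonal entry of $A$ and $E$. Put $V=E+\gamma I-C(A+\gamma I)^{-1}B$ and $W=A+\gamma I-B(E+\gamma I)^{-1}C$. SDA [12] starts from

$$E_0=I-2\gamma V^{-1},\quad F_0=I-2\gamma W^{-1},\quad G_0=2\gamma(E+\gamma I)^{-1}CW^{-1},\quad H_0=2\gamma W^{-1}B(E+\gamma I)^{-1}$$

and iterates

$$\begin{aligned}E_{\nu+1}&=E_\nu(I-G_\nu H_\nu)^{-1}E_\nu,& G_{\nu+1}&=G_\nu+E_\nu(I-G_\nu H_\nu)^{-1}G_\nu F_\nu,\\ F_{\nu+1}&=F_\nu(I-H_\nu G_\nu)^{-1}F_\nu,& H_{\nu+1}&=H_\nu+F_\nu(I-H_\nu G_\nu)^{-1}H_\nu E_\nu .\end{aligned} \tag{2.2}$$

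It is well defined when $\mathcal M=\begin{bmatrix}E&-C\\-B&A\end{bmatrix}$ is a nonsingular M-matrix.

## 3. Structure analysis of admissible operators and the lower bound

For $u,v\in\mathbb C^n$ with disjoint supports, let $X(u,v)$ have zero diagonal and off-diagonal entries $u_iv_j/(d_i-d_j)$. We call such a matrix *elementary*. Since $\nabla X(u,v)=uv^T$, every map of type $(p,k)$ satisfies

$$\operatorname{rank}\mathcal L(X_1+\dots+X_r)\le pr+k\quad\text{for all $r$ and all elementary }X_1,\dots,X_r. \tag{3.1}$$

This is the only rank hypothesis used in this section.

**3.1. Rank structure.** We first show that, once a few directions are projected out, every rank-one functional of $\mathcal L(J_{ij})$ equals $d_i-d_j$ times the entries of a low-rank matrix. Expanding around an element of maximal rank is an idea of Flanders [10]. A related decomposition of polynomial matrices of low rank appears in [8].

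**THEOREM 3.1.** *Let $\mathcal L$ be linear and satisfy (3.1) with $p\le k$. There are orthogonal projections $\Pi,\Pi'$, with kernels of dimension at most $4k$, and a set $S$ of at most $4p$ indices, with the following property. For all vectors $g,h$ there is a matrix $R$ of rank at most $4p$ such that*

$$g^*\Pi\mathcal L(J_{ij})\Pi'h=(d_i-d_j)R_{ij}\qquad(i,j\notin S,\ i\ne j). \tag{3.2}$$

*Proof.* For a matrix $Y$ put $\Pi_Y=I-YY^+$ and $\Pi'_Y=I-Y^+Y$. Taking a Schur complement in the singular vector bases of $Y$ gives, for small $H$,

$$\operatorname{rank}(Y+H)=\operatorname{rank}Y+\operatorname{rank}\Sigma(H),\qquad\Sigma(H)=\Pi_Y(H-HY^+H)\Pi_Y'+O(\|H\|^3), \tag{3.3}$$

where $\Sigma$ is analytic. We use this twice.

Let $\varphi(r)$ be the largest rank of $\mathcal L$ on sums of $r$ elementary matrices, with $\varphi(0)=0$. By (3.1) there is a least $r$ with $\varphi(r+1)\le\varphi(r)+2p$. It satisfies $2pr\le\varphi(r)\le pr+k$, so $\varphi(r)\le2k$. Let $Y$ be an image of rank $\varphi(r)$ of such a sum. Apply (3.3) with $H=t\mathcal L(X(u,v))$, divide $\Sigma$ by $t$, and let $t\to0$. It follows that

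$$\Phi(u,v)=\Pi_Y\mathcal L(X(u,v))\Pi'_Y$$

has rank at most $2p$ whenever $u,v$ have disjoint supports.

Let $\rho\le2p$ be the largest rank of $\Phi(u,v)$. Fix two disjoint supports on which it is attained. Some minor of order $\rho$ is then a nonzero homogeneous polynomial of degree $2\rho$ in the free entries of $u$ and $v$. It stays nonzero if we keep the variables of one of its monomials and set the others to zero. So rank $\rho$ is attained at some $Y_1=\Phi(u_0,v_0)$ for which the union $S$ of the two supports has at most $4p$ elements.

Put $\Pi=\Pi_{Y_1}\Pi_Y$ and $\Pi'=\Pi'_Y\Pi'_{Y_1}$. These are orthogonal projections because $Y_1=\Pi_YY_1\Pi_Y'$. Their kernels have dimension at most $2k+2p\le4k$.

For distinct $i,j\notin S$, the vectors $u_0+s\mathbf 1_i$ and $v_0+t\mathbf 1_j$ have disjoint supports, and

$$\Phi(u_0+s\mathbf 1_i,v_0+t\mathbf 1_j)=Y_1+sY_i'+tY_j''+st\,\Phi(\mathbf 1_i,\mathbf 1_j),$$

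where $Y_i'=\Phi(\mathbf 1_i,v_0)$ and $Y_j''=\Phi(u_0,\mathbf 1_j)$. By maximality of $\rho$, the Schur complement (3.3) at $Y_1$ vanishes for small $s,t$. Since $X(\mathbf 1_i,\mathbf 1_j)=J_{ij}/(d_i-d_j)$, its coefficient of $st$ gives

$$\frac{\Pi\mathcal L(J_{ij})\Pi'}{d_i-d_j}=\Pi\left(Y_i'Y_1^+Y_j''+Y_j''Y_1^+Y_i'\right)\Pi' .$$

Multiply by $g^*$ and $h$. Each of the two terms, as an array indexed by $(i,j)$, factors through $Y_1^+$ and so has rank at most $\rho$. □

**3.2. The lower bound.** We now play a packing of pairs against a covering, in the spirit of the packing and covering theorems for hyperbolic spaces [7]. The size of the packing is controlled by the trace bound for the rank of a perturbed identity matrix; see [1].

**THEOREM 3.2.** *If $\mathcal L$ is admissible and satisfies (3.1) with $p\le k$, then*

$$\kappa(\mathcal L)\ge\tfrac1{170}\Lambda(57p,52k).$$

*Proof.* Scale so that $\|\mathcal L^+\|=1$ and $\|\mathcal L\|=\kappa$. Take $\Pi,\Pi',S$ from Theorem 3.1 and put $\beta_{ij}=\|\Pi\mathcal L(J_{ij})\Pi'\|_F\le\kappa$.

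*Few of the $\beta_{ij}$ are small.* The space $\mathcal V=\{Y:\Pi Y\Pi'=0\}$ has dimension at most $4k(m+m')\le16kn$. The distance from $J_{ij}$ to $\mathcal L^+\mathcal V$ is at most $\beta_{ij}$. The squared norms of the projections of the $J_{ij}$ onto $\mathcal L^+\mathcal V$ add up to its dimension. Hence $\beta_{ij}<1/2$ for at most $\frac43\cdot16kn$ ordered pairs.

Call $\{d_i,d_j\}$ *good* if $i\ne j$, if $i,j\notin S$, and if $\beta_{ij},\beta_{ji}\ge1/2$. The number of ordered pairs $(i,j)$ that are not good is at most

$$n+8pn+\tfrac{128}3kn\le52kn .$$

*The good pairs are covered.* Put $K=34\kappa$. Scan the good pairs by nondecreasing length, and retain a pair if the retained family stays $K$-separated. Let $P_1,\dots,P_N$ be the result. Every good pair $P'$ satisfies $\chi(P_a,P')>K^{-2}$ and $\ell(P_a)\le\ell(P')$ for some $a$. Lemma 2.1 thus gives $N$ points for which $\max_z\sigma_z\ge1/(170\kappa)$ on all good pairs. It remains to prove $N\le57p$.

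*The retained family is small.* Take the labelling $x_a=d_{i_a}$, $y_a=d_{j_a}$ and the orthogonal matrix $U$ of Lemma 2.3. By Lemma 2.2,

$$\sum_a\sum_{b\ne a}U_{ab}^2=\sum_a(1-U_{aa}^2)\le\frac{288N}{K^2}\le\frac N{4\kappa^2}. \tag{3.4}$$

Let $g,h$ be independent standard complex Gaussian vectors, and define the $N\times N$ matrix

$$T_{ab}=\frac{U_{ab}}{\beta_{i_aj_a}}\;g^*\Pi\mathcal L(J_{i_aj_b})\Pi'h .$$

By (3.2), $T$ is a diagonally scaled submatrix of $R$, so $\operatorname{rank}T\le4p$. The sum of the moduli of the diagonal entries is at most the sum of the singular values. Therefore

$$\sum_a|T_{aa}|\le\sqrt{4p}\,\|T\|_F . \tag{3.5}$$

For any fixed $Y$ we have $\mathbb E|g^*Yh|^2=\|Y\|_F^2$ and $\mathbb E|g^*Yh|^4=2\,\mathbb E\|Yh\|^4\le4\|Y\|_F^4$. Hölder's inequality then gives $\mathbb E|g^*Yh|\ge\|Y\|_F/2$. Using (3.4),

$$\mathbb E\sum_a|T_{aa}|\ge\frac12\sum_aU_{aa}^2\ge\frac{3N}8,\qquad\mathbb E\|T\|_F^2\le N+4\kappa^2\sum_a\sum_{b\ne a}U_{ab}^2\le2N .$$

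Taking expectations in (3.5) yields $3N/8\le\sqrt{8pN}$, that is, $N\le512p/9<57p$. □

The proof uses the bound on $\mathcal L^+$ only for the matrices $\Pi\mathcal L(J_{ij})\Pi'$ with $i\ne j$, which have rank at most $p+k$. So the estimate persists if one counts only errors of low rank, the kind produced by perturbing generators.

**COROLLARY 3.3.** *For all distinct real nodes, $\Lambda(p,k)\ge n/(10\pi pk)$. Hence there is an absolute constant $c_0>0$ such that $\kappa(\mathcal L)\ge c_0\,n/(pk)$ under the hypotheses of Theorem 3.2.*

*Proof.* As $\Lambda\ge1$, we may assume $4k<n$. There are at least $2kn$ pairs $(i,i+l)$ with $1\le l\le4k$, and at least $kn$ of them satisfy the inequality in (2.1). For fixed $z$ and $l$, the angles under which $z$ sees the segments $[d_i,d_{i+l}]$ add up to at most $l\pi$. Summing over $l$ and $z\in Z$ gives

$$kn/K\le\pi p\cdot2k(4k+1)\le10\pi pk^2 .\qquad\square$$

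## 4. Operators that attain the bound

Given a covering $Z$, we would like to multiply $X_{ij}$ by $\pm\max_z\sigma_z(d_i,d_j)$. A maximum does not preserve low rank, and a sum over $Z$ can lose a factor $p$. The next lemma shows that two terms per column suffice once $Z$ is enlarged. Its linear count of scales is of the kind known from well-separated pair decompositions; see [13].

**LEMMA 4.1.** *Let $\mathcal B\subset\mathbb R$ be finite and nonempty. There is a set $Z'$ of at most $32|\mathcal B|$ points of the upper half-plane with the following property. For each real $d$ there is a subset $Z(d)\subset Z'$ of at most two points such that $\mu_d(t)=\sum_{w\in Z(d)}\sigma_w(t,d)$ satisfies:*

1. *$\mu_d(t)\ge\sigma_z(t,d)/17$ for all real $t$ and all $z=x+\mathrm iy$ with $y>0$ and $x\pm y\in\mathcal B$;*
2. *$\mu_d(t)\ge1/13$ outside the union of one point and three open intervals disjoint from $\mathcal B$.*

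*Proof.* Call the components of $\mathbb R\setminus\mathcal B$ gaps. Let $Z'$ consist of the points $b+\mathrm ih$, with $b\in\mathcal B$ and $h$ an integer power of $2$, that satisfy two conditions:

- some $b'\in\mathcal B$ has $h\le|b-b'|<2h$;
- some gap adjacent to $b$ has length at least $h$.

Let $N(h)$ be the number of such points at height $h$. For each of them, the gaps between $b$ and $b'$ are shorter than $2h$ and have total length at least $h$. A given gap arises only from points $b$ at distance less than $2h$ from its midpoint. At most four of these have a gap of length at least $h$ on their right, and at most four have one on their left. Hence $hN(h)\le8\sum_{g<2h}g$, where $g$ runs over the lengths of the bounded gaps. Since $\sum_{h>g/2}g/h\le4$, we get $|Z'|\le32|\mathcal B|$.

Given $d$, let $b\in\mathcal B$ be nearest to $d$ and put $r=|d-b|$. Among the distances $|b'-b|$ with $b'\in\mathcal B$, let $r_-$ be the largest one that is at most $r$. Let $r_+$ be the smallest one exceeding $r$, or $\infty$ if there is none. Whenever $0<r_\pm<\infty$, choose the power of two with $h_\pm\le r_\pm<2h_\pm$, and put $w_\pm=b+\mathrm ih_\pm$ into $Z(d)$.

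These points belong to $Z'$. If $r>0$, the gap containing $d$ is adjacent to $b$ and has length at least $2r$, hence at least $r_+$. If $r=0$, then $r_-=0$ and $r_+$ is the length of a gap adjacent to $b$.

From $|d-w_-|\le\sqrt2\,r$ and $|d-w_+|\le\sqrt5\,h_+$ we obtain, for $t\ne d$,

$$\sigma_{w_-}(t,d)\ge\frac{h_-|t-d|}{\sqrt2\,r\,|t-w_-|},\qquad\frac1{\sigma_{w_+}(t,d)}\le\sqrt5+\frac{5h_+}{|t-d|}. \tag{4.1}$$

For part 1, choose $b'\in\{x\pm y\}$ with $|b'-b|=|x-b|+y$. Note that $\sqrt2\,|d-z|\ge|d-b'|\ge r$. There are two cases.

- Suppose $|b'-b|\le r_-$. Then $y\le2h_-$ and $|z-w_-|\le3h_-$. Since $y\le|t-z|$, it follows that $y|t-w_-|\le5h_-|t-z|$. By (4.1), $\sigma_z(t,d)\le10\,\sigma_{w_-}(t,d)$.
- Suppose $|b'-b|\ge r_+$. Then $|d-b'|\ge\max\{r,r_+-r\}\ge h_+/2$, so $\sigma_z(t,d)\le\min\{1,2\sqrt2\,|t-d|/h_+\}$. By (4.1), $\sigma_z(t,d)\le(\sqrt5+10\sqrt2)\,\sigma_{w_+}(t,d)\le17\,\sigma_{w_+}(t,d)$.

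For part 2, exclude the point $b$, the interval $|t-d|<r$, and the two intervals $r_-<|t-b|<r_+$. A remaining $t$ has $|t-d|\ge r$. If $0<|t-b|\le r_-$, then $|t-w_-|\le\sqrt5\,h_-$, and (4.1) gives $\sigma_{w_-}(t,d)\ge1/\sqrt{10}$. If $|t-b|\ge r_+$, then $|t-d|\ge h_+/2$, and (4.1) gives $\sigma_{w_+}(t,d)\ge1/13$. □

**THEOREM 4.2.** *For all distinct real nodes and all positive integers $p,k$:*

1. *$\kappa_*(64p,k)\le39\,\Lambda(p,k)$;*
2. *$\kappa_*(p,k)\le30$ if $p\le k$ and $pk\ge160n$.*

*Proof.* For $k\ge n$ the identity map has the required type, so let $k<n$. Given $\mathcal B$, put $M_{ij}=\operatorname{sign}(d_i-d_j)\,\mu_{d_j}(d_i)$, so that $|M_{ij}|\le2$. The entrywise product with $M$ is

$$M\circ X=\sum_{w\in Z'}D_w(\nabla X)D_w',$$

where $D_w=\operatorname{diag}(\operatorname{Im}w/|d_i-w|)$, and $D'_w$ is diagonal with $j$th entry $1/|d_j-w|$ if $w\in Z(d_j)$ and $0$ otherwise.

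Suppose that $|M_{ij}|\ge\theta$, with $0<\theta\le1$, outside a set of at most $kn$ positions. Form $\mathcal L(X)$ by appending to $M\circ X$ a block of $k$ rows that lists the entries of $X$ in those positions. This map is admissible and has type $(32|\mathcal B|,k)$. The images of the $J_{ij}$ are orthogonal and have norms in $[\theta,\sqrt5]$. Hence $\kappa(\mathcal L)\le\sqrt5/\theta$.

For part 1, take $Z$ and $K$ as in (2.1), and let $\mathcal B=\{x\pm y:x+\mathrm iy\in Z\}$. Part 1 of Lemma 4.1 gives $\theta=1/(17K)$, and $17\sqrt5<39$.

For part 2, note that $k\ge3$, so $l=\lfloor k/3\rfloor\ge k/5$. Take $\mathcal B=\{d_l,d_{2l},\dots\}$. Then $32|\mathcal B|\le160n/k\le p$. An interval disjoint from $\mathcal B$ contains at most $l-1$ nodes. Part 2 of Lemma 4.1 therefore gives $\theta=1/13$ with at most $3(l-1)+1\le k$ exceptions in each column, and $13\sqrt5<30$. □

Theorems 3.2 and 4.2 prove (1.3).

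## 5. A nonsingular operator for spread nodes

The operators of Section 4 have extra rows. For the nodes of main interest these can be avoided.

Call the nodes *$\tau$-spread* if some Möbius map sends them to points $t_1,\dots,t_n$ of the unit circle whose mutual arc distances are at least $\tau/n$. Put $T=\operatorname{diag}(t_i)$. The matrices $TX-XT$ and $\nabla X$ differ by nonsingular diagonal factors, so they have the same rank.

**THEOREM 5.1.** *If the nodes are $\tau$-spread and $k\le n$, there is an invertible operator $\mathcal L$ on $\mathbb C^{n\times n}$ of type $(p,k)$ with*

$$\kappa(\mathcal L)\le400\max\left\{1,\frac{3n}{\tau pk}\right\}.$$

*Proof.* Let $\eta=\min\{1/p,\tau k/(3n)\}$. Divide the points, in circular order, into $\lceil n/k\rceil$ consecutive blocks whose sizes differ by at most one. These sizes lie between $k/3$ and $k$. Let the class $\mathcal C_l$ consist of the $l$th members of the blocks. There are at most $k$ nonempty classes, and two points of one class have arc distance at least $\eta$.

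Next, divide the circle into $p$ equal arcs with midpoints $z_1,\dots,z_p$, and put

$$S_s=\operatorname{diag}\bigl(|t_i-z_s|+\pi/p\bigr)^{-1}.$$

Choose a unitary matrix $Q_s$ that maps all the vectors $S_s\mathbf 1_{\mathcal C_l}$ into the span of $\mathbf 1_1,\dots,\mathbf 1_k$.

Suppose $t_j$ lies in arc $s$. Let $i(l,j)$ index a point of $\mathcal C_l$ nearest to $t_j$. Choose $\zeta_{lj}$ of modulus one with $|t_{i(l,j)}-t_j+\eta\zeta_{lj}|=|t_{i(l,j)}-t_j|+\eta$. If $x$ is column $j$ of $X$, define column $j$ of $\mathcal L(X)$ to be $Q_sy$, where

$$y=S_s\Bigl[(T-t_jI)x+\eta\sum_l\zeta_{lj}\,x_{i(l,j)}\mathbf 1_{\mathcal C_l}\Bigr]. \tag{5.1}$$

On each of the $p$ groups of columns, the first term contributes rank at most $\operatorname{rank}(TX-XT)$. The second term only affects the first $k$ rows of $\mathcal L(X)$. So $\mathcal L$ has type $(p,k)$.

The map $x\mapsto y$ acts separately on each class. Fix a class and write $i_0=i(l,j)$. On either half-circle starting at $t_j$, the $\nu$th of the other points of the class has arc distance at least $(\nu-\frac12)\eta$ from $t_j$. A chord is at least $2/\pi$ times its arc, so

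$$\sum_{i\in\mathcal C_l\setminus\{i_0\}}\frac{\eta^2}{|t_i-t_j|^2}\le\frac{\pi^4}4<25. \tag{5.2}$$

Moreover,

$$\max\{\eta,|t_i-t_j|\}\le1/(S_s)_{ii}\le|t_i-t_j|+2\pi/p .$$

These bounds give $\|y\|\le(1+\sqrt{26})\|x\|$ on the class.

Conversely, solve (5.1) first for $x_{i_0}$ and then for the other entries. By (5.2) we have $|t_i-t_j|\ge\eta/5$ for $i\ne i_0$, and therefore

$$|x_{i_0}|\le\frac{2\pi}{p\eta}|y_{i_0}|,\qquad|x_i|\le\Bigl(1+\frac{10\pi}{p\eta}\Bigr)|y_i|+\frac\eta{|t_i-t_j|}|x_{i_0}| .$$

Using (5.2) again and $p\eta\le1$,

$$\|x\|\le\frac{1+10\pi+2\pi\sqrt{26}}{p\eta}\|y\|\le\frac{65}{p\eta}\|y\| .$$

Hence $\kappa(\mathcal L)\le400/(p\eta)$. □

The factors $Q_s$ make the $p$ corrections of rank $k$ share the same $k$ rows. This is why the gain in conditioning is $pk$, while the rank grows only as $p\operatorname{rank}\nabla X+k$.

The vectors $S_s\mathbf 1_{\mathcal C_l}$ have disjoint supports, so $Q_s$ may be taken to be a direct sum of Householder reflections followed by a permutation. Then $\mathcal L$ and $\mathcal L^{-1}$ can each be applied in $O(n^2)$ operations.

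## 6. The iterates of SDA

One might hope for a better operator by requiring low rank only on the matrices that the algorithm produces. We show that this does not help if one operator has to serve all equations and all steps.

Fix positive diagonal matrices $D$ and $\Delta$, with distinct $d_i$. Let $\mathcal E$ be the set of all iterates $E_\nu$, $\nu\ge0$, for all admitted values of $\gamma$ and all positive vectors in (1.1) that make $\mathcal M$ a nonsingular M-matrix. By [4, (4.3)], $\operatorname{rank}\nabla E_\nu\le2$. So an operator of type $(p,k)$ has rank at most $2p+k$ on $\mathcal E$, and the constructions above apply.

**THEOREM 6.1.** *If $\mathcal L$ is admissible and $\operatorname{rank}\mathcal L(X)\le\rho$ for all $X\in\mathcal E$, where $\rho\ge1$, then*

$$\kappa(\mathcal L)\ge\tfrac1{170}\Lambda(114\rho,104\rho)\qquad\text{and}\qquad\kappa(\mathcal L)\ge\frac{c_0\,n}{4\rho^2}.$$

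*Proof.* Choose $\gamma$ larger than all $d_i$ and $\delta_i$ such that the numbers $\lambda_i=(\gamma-d_i)/(\gamma+d_i)\in(0,1)$ are multiplicatively independent. This excludes only countably many $\gamma$, because a nontrivial product of integer powers of the $\lambda_i$ is a nonconstant rational function of $\gamma$.

Replace $\widetilde q,\widetilde e$ with $\varepsilon\widetilde q,\varepsilon\widetilde e$. For small $\varepsilon>0$, $\mathcal M$ is a nonsingular M-matrix. Induction in (2.2) shows that each iterate is analytic at $\varepsilon=0$, that $G_\nu,H_\nu=O(\varepsilon)$, and that

$$E_\nu=\psi(D-\varepsilon\widetilde qe^T)+O(\varepsilon^2),\qquad\psi(x)=\Bigl(\frac{x-\gamma}{x+\gamma}\Bigr)^N,\quad N=2^\nu .$$

For $\nu\ge1$, the derivative $Y$ of $E_\nu$ at $\varepsilon=0$ therefore has entries

$$Y_{ij}=\widetilde q_ie_j\frac{\lambda_j^N-\lambda_i^N}{d_i-d_j}\quad(i\ne j),\qquad Y_{ii}=-\widetilde q_ie_i\,\psi'(d_i).$$

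It is a limit of difference quotients of elements of $\mathcal E$, so $\operatorname{rank}\mathcal L(Y)\le2\rho$. The minors of order $2\rho+1$ of $\mathcal L(Y)$ are polynomials in $\widetilde q,e$ that vanish for positive vectors. Hence they vanish for all complex vectors.

Substitute $\widetilde q=u$ and $e=v$ with disjoint supports. For $s\in\mathbb C^n$, let $Y(s)$ have zero diagonal and off-diagonal entries $u_iv_j(s_j-s_i)/(d_i-d_j)$. A minor of order $2\rho+1$ of $\mathcal L(Y(s))$ is a polynomial $\sum_\mu a_\mu s^\mu$, and we have shown that

$$\sum_\mu a_\mu(\lambda^\mu)^N=0\qquad\text{for }N=2,4,8,\dots$$

The numbers $\lambda^\mu$ are positive and distinct. The largest one with $a_\mu\ne0$ would dominate as $N\to\infty$, so all $a_\mu$ vanish.

Now take $s$ to be the indicator of the support of $v$. Then $Y(s)=X(u,v)$, so $\mathcal L$ has rank at most $2\rho$ on every elementary matrix. Thus (3.1) holds with $p=k=2\rho$, and Theorem 3.2 and Corollary 3.3 apply. □

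## 7. Examples

In this section $p\le k$.

**7.1. Transport nodes.** Suppose that $\omega_i-\omega_{i+1}\ge\tau/n$ in (1.2). The Möbius map $\omega\mapsto(1+\mathrm i\omega)/(1-\mathrm i\omega)$ sends $[0,1]$ to a quarter circle without decreasing lengths. So the $d_i$ are $\tau$-spread, whatever $c$ and $\alpha$ are.

A fixed Gauss rule repeated on equal subintervals gives a constant $\tau$. By Corollary 3.3 and Theorem 5.1, $\kappa_*(p,k)$ then has order $\max\{1,n/(pk)\}$.

The operator of [4, Section 6], built on $D$, has singular values $|d_i-\xi_j|$, where $\xi_j=(d_j+d_{j+1})/2$ for $j<n$ and $\xi_n>d_n$. Its condition number is at least $2(d_n-d_1)/(d_2-d_1)$. For these rules that ratio has order $n^2$, while the optimum for the same type has order $n$.

**7.2. Hermitian Sylvester operators.** Let $X\mapsto RX-XS$ be nonsingular and of type $(p,k)$, with $R$ and $S$ Hermitian and $n>2k$. Taking $X=I$ gives $\operatorname{rank}(R-S)\le k$. The ordered eigenvalues therefore satisfy $r_i\le s_{i+k}\le r_{i+2k}$.

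With $l=\lfloor(n-1)/(2k)\rfloor$, some difference $|r_i-s_j|$ is at most $(r_n-r_1)/(2l)$, and another is at least $(r_n-r_1)/2$. So the condition number is at least $l$. Within this class, bounded conditioning requires $k$ of order $n$.

**7.3. Toeplitz-like matrices.** Let $Z_{\pm1}$ be the shift matrix with corner entry $\pm1$, and measure the type by $\operatorname{rank}(Z_1X-XZ_1)$. The unitary Fourier matrix diagonalizes $Z_1$. Its eigenvalues are the roots of unity, which are the Möbius image of $2\pi$-spread real nodes.

The optimal condition number therefore has order $\max\{1,n/(pk)\}$. The customary operator $Z_1X-XZ_{-1}$ has type $(1,1)$ and condition number at most $1/\sin(\pi/2n)\le n$. It is thus optimal up to a constant among all admissible operators of bounded type.

**7.4. Geometric nodes.** The bound $n/(pk)$ can be far from sharp. For $d_i=2^i$ and $8pk<n$ we have

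$$\tfrac14\,2^{n/(8p)}\le\Lambda(p,k)\le4\cdot2^{n/(2p)} .$$

For the upper bound, the point $z=\mathrm i2^\theta$ satisfies $\sigma_z(d_i,d_j)\ge2^{-|\theta-i|}/4$ for $i<j$. Take $\theta=(s-\frac12)n/p$ for $s=1,\dots,p$.

For the lower bound, every $z$ satisfies $\sigma_z(d_i,d_j)\le4\cdot2^{-\operatorname{dist}(\log_2|z|,[i,j])}$ for $i\le j$. Given $p$ points, at least $n/2$ indices are farther than $n/(8p)$ from all the numbers $\log_2|z|$. These numbers split such indices into at most $p+1$ groups. At least $n^2/(8p)>kn$ ordered pairs lie within a group, so one of them must satisfy the inequality in (2.1).

By (1.3), $\log\kappa_*(p,k)$ has order $n/p$ for these nodes, provided that $p\ge64$ and $pk/n$ is below a small absolute constant.

## 8. Conclusions

For distinct real nodes, the trade-off between the rank and the conditioning of an admissible operator is given by the covering problem (2.1), up to constants. Bounded conditioning becomes possible exactly when $pk$ reaches the order of $n$. In particular, no fixed admissible operator of bounded rank gives a uniformly well-conditioned representation of all the doubling iterates for (1.1). For uniform composite Gauss nodes, however, the conditioning of the operator in [4] can be improved by a factor of order $n$ without changing its type.

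These results concern representations, and they are not a rounding error analysis of the algorithms in [4]. The constants were not optimized. The proof gives $c_0\approx6\cdot10^{-8}$, so the lower bounds describe growth rates and say little at moderate $n$.

Theorem 6.1 does not cover operators that change with the step or with the vectors in (1.1). Approximate hierarchical formats [2] also lie outside our setting. It remains open whether the extra rows in Theorem 4.2 can be removed for arbitrary real nodes, and what replaces (1.3) for nodes that do not lie on a line or a circle.
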